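# The Price of an Edge: Sharp Gradient Sparsity of Multi-grade Implicit Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** MG-SpaIR restores an image by fitting a multi-grade sinusoidal network while penalizing its nonzero finite differences on a high-resolution grid. We ask how few nonzero differences such a network needs to draw one edge. For bounded weights and arbitrary width, we determine the answer with its leading constant. At super-resolution factor $s\to\infty$, with the first layer limited to the observed Nyquist frequency, one grade needs almost the entire row. Two grades need $\frac{2}{\pi^2}s\log^2 s$ differences, three need $\frac{4}{\pi^2}s\log s\log\log s$, and each further grade applies another logarithm to the last factor. The general formula also covers the relaxed penalty, large output weights, and a growing number of grades. We then prove that the regularizer, restricted to these networks, Γ-converges to an anisotropic Mumford–Shah functional whose edge weight is multiplied by this number.

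## 1 Introduction

We consider image restoration with two priors: the image is the output of a neural network, and its discrete gradient is sparse. For a free pixel array, an edge costs one nonzero difference in each row that crosses it.

Liao et al. [1] impose this penalty on an implicit neural representation (INR). Their method, MG-SpaIR, builds a network such as SIREN [2] grade by grade [3] and applies an anisotropic $\ell_0$ penalty on the high-resolution grid. They analyze the optimization within a grade and report that the multi-grade construction gives sharper images.

The two priors are in tension. A sinusoidal network is an entire function, so it cannot be flat on an interval without being constant. It can be flat on a grid, but bounds on its weights limit how quickly it can pass from flat to steep. *How many nonzero differences does one edge cost, and how much does each grade save?*

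This paper answers the question through four results.

- **A halo around every edge.** One steep difference forces almost all differences in a window of explicit length $M$ to be penalized, at every width.
- **A matching construction.** Some network draws an edge at cost $(1+o(1))M$.
- **A strict hierarchy of grades.** For each fixed $L$, the cost with $L+1$ grades is of smaller order than the cost with $L$ grades.
- **A continuum limit.** The network leaves the smoothing term of the limiting model unchanged and multiplies the edge term by $M$.

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 states the theorems, Section 5 evaluates them in concrete regimes, and Section 6 describes their limitations. The proofs are in the appendices.

## 2 Related Work

**Multi-grade approximation.** Zhang, Shen and Xu construct fixed-width multi-grade networks with vanishing error [4] and with geometric rates [5]. A separation between depths two and three for norm-bounded ReLU networks of unlimited width appears in [6]. These works measure approximation error or sample complexity. We measure sparsity and obtain a separation at every depth.

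**Spectra of sinusoidal networks.** Yüce et al. [7] and Novello et al. [8] expand sinusoidal networks into harmonics. For two hidden layers, [8] bounds the amplitudes from above and uses weight constraints to control the spectrum. Our construction needs lower bounds on attainable amplitudes, uniformly in depth.

**Quasianalytic functions.** The closest mathematical work concerns how quickly a quasianalytic function can become small. Logarithmic integrals with the constant $2/\pi$ go back to Hirschman [9]. Bang [10] bounded the number of zeros, and Nazarov, Sodin and Volberg [11] derived Remez-type inequalities from his method. Matsaev and Sodin [12] found sharp asymptotics near a zero of infinite order in non-quasianalytic classes. Our lower bound follows this tradition. It counts grid points, keeps the sharp constant, and is uniform over the network classes. Our upper bound shows that finite networks attain it. The filter used there follows the convolution idea of Ingham and of Beurling–Malliavin [13], with Dolph–Chebyshev windows [14] as factors.

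**Continuum limits.** Chambolle [15] proved that the truncated quadratic penalty of Blake and Zisserman [16] on pixel arrays Γ-converges to an anisotropic Mumford–Shah functional. Langer and Behnamian [17] recover total variation minimization from networks of growing size and weight bound. In our regime the network constraint changes the limit. We use the standard techniques of slicing and of sampling on a shifted grid [18]. We know of no earlier determination of the edge cost, or of this limit, for sinusoidal networks.

## 3 Model and Scales

We measure length in high-resolution pixels and work on $X_N=\{0,\dots,N-1\}^d$ with $d\in\{1,2\}$. The penalty of [1] is a sum over channels, so we treat one channel.

### 3.1 Multi-Grade Networks with Bounded Weights

An $L$-grade sinusoidal INR has the form
$$
f(x)=c+\sum_{l=1}^L w_l'\cdot a^{(l)}(x),\qquad a^{(0)}=x,\qquad a^{(l)}=\sin\big(W_la^{(l-1)}+b_l\big).
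$$
Let $\omega>0$, $R\ge1$ and $K\ge e$. The class $\mathcal N$ consists of the networks in which

- every entry of $W_1$ has modulus at most $\omega$;
- every row of $W_2,\dots,W_L$ has $\ell_1$ norm at most $R$;
- $\sum_l\|w_l'\|_1\le K$.

Widths and biases are arbitrary. Some weight bound is needed, since otherwise every pixel array can be interpolated.

### 3.2 The Regularizer

Let $\mathcal Bf$ list the differences between neighboring pixels of $X_N$. Eliminating the auxiliary variable of MG-SpaIR gives
$$
\min_U\Big\{\frac\beta2\|U-\mathcal Bf\|_2^2+\lambda\|U\|_0\Big\}=\lambda\mathcal R_\delta(f),\qquad
\mathcal R_\delta(f):=\sum_i\min\Big\{1,\frac{(\mathcal Bf)_i^2}{\delta^2}\Big\},
$$
where $\delta=\sqrt{2\lambda/\beta}$. We also allow the exact penalty $\mathcal R_0(f)=\|\mathcal Bf\|_0$. A difference is *active* if its modulus exceeds $\delta$.

For $d=1$, write $\Delta f(x)=f(x+1)-f(x)$. The *price of an edge* is
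$$
m:=\inf\big\{\mathcal R_\delta(f): f\in\mathcal N,\ |f(j_1)-f(j_0)|\ge1\text{ for some pixels }j_0,j_1\in[N/4,\,3N/4]\big\}.
$$

### 3.3 The Edge Width

Let $g(v)=\operatorname{arsinh}(v/R)$, and let $g^{\circ k}$ be its $k$-th iterate. Define
$$
Y(v)=\frac{g^{\circ(L-1)}(v)}{\omega},\qquad r=Y(1),\qquad n=\min\Big\{r,\ \log\frac1{\delta r}\Big\},
$$
with $n=r$ when $\delta=0$. Up to distance $Y(v)$ from the real axis, every neuron is bounded by $e^v$. Thus $r$ is the length scale of the network. The number $n$ measures the precision, roughly $e^{-n}$, at which it must become flat. The central quantity is
$$
M:=\frac4\pi\int_{\log K}^{n}Y(v)\,\frac{dv}{v}.\tag{1}
$$

## 4 Sparsity Analysis

Fix $R\ge1$ and $\kappa\in(0,1)$. All limits are along a sequence of parameters $(L,\omega,K,\delta,N)$ with $L\ge2$. We use the following assumptions:

- **(A1)** $n\to\infty$;
- **(A2)** $\log K\le n^\kappa$;
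- **(A3)** $K\ge\log^4N$ and $L^{10}=o(\log K)$.

Assumption (A3) is needed only for the constructions. Call $j$ *steep* if $|\Delta f(j)|\ge 1/(nr)$.

**Theorem 4.1.** *Assume (A1) and (A2), and let $d=1$. If $f\in\mathcal N$ and $j_0$ is steep, then $|\Delta f(j)|>\delta$ for all but $o(M)$ of the integers with $|j-j_0|\le M/2$. The error term is uniform in $f$ and $j_0$.*

**Theorem 4.2.** *Assume (A1)–(A3), $N\ge8M$ and $8\delta^2MN\le1$. Then*
$$m=(1+o(1))\,M.$$

The two conditions on $N$ ensure that the edge fits in the row and that a gentle ramp is not cheaper.

To state the two-dimensional result, let $\Omega=(0,1)^2$ and $u_f(x)=f(\lfloor Nx\rfloor)$. Put $\mathcal E(u_f)=\mathcal R_\delta(f)/(MN)$ for $f\in\mathcal N$, and $\mathcal E=\infty$ elsewhere in $L^2(\Omega)$. For a piecewise $H^1$ function $w$ on $(0,1)$ with jump set $J_w$, let
$$F_\alpha(w)=\#J_w+\alpha\int_0^1|w'|^2,$$
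with $\infty\cdot0=0$. Set $F_\alpha(w)=\infty$ for all other $w$, and define
$$
\mathcal F_\alpha(u)=\int_0^1\big[F_\alpha(u(\cdot,t))+F_\alpha(u(t,\cdot))\big]\,dt.
$$
For $u\in SBV(\Omega)$ with jump normal $\nu$, this is the anisotropic Mumford–Shah functional
$$\alpha\int_\Omega|\nabla u|^2+\int_{J_u}(|\nu_1|+|\nu_2|)\,d\mathcal H^1.$$
The case $\alpha=\infty$ is the Potts model.

**Theorem 4.3.** *Assume (A1)–(A3), $M/N\to0$ and $(\delta^2MN)^{-1}\to\alpha\in(0,\infty]$. Then $\mathcal E$ Γ-converges to $\mathcal F_\alpha$ in $L^2(\Omega)$. That is:*

1. *if $f\in\mathcal N$ and $u_f\to u$, then $\liminf\mathcal E(u_f)\ge\mathcal F_\alpha(u)$;*
2. *for every $u\in L^2(\Omega)$ there are $f\in\mathcal N$ with $u_f\to u$ and $\limsup\mathcal E(u_f)\le\mathcal F_\alpha(u)$.*

Theorems 4.1 and 4.2 are proved in Appendix B, and Theorem 4.3 in Appendix C. In the parameters of [1], the last theorem says that the regularizer acts as
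$$
\frac\beta2\int_\Omega|\nabla u|^2+\lambda MN\int_{J_u}(|\nu_1|+|\nu_2|)\,d\mathcal H^1.
$$
For free pixel arrays, the corresponding expression has $M=1$ [15]. Depth, frequency and weight bounds therefore enter the limit only through (1). The Γ-convergence persists after adding any fidelity term that is continuous on $L^2(\Omega)$.

## 5 Examples

### 5.1 Effect of Each Grade

At super-resolution factor $s$, the Nyquist frequency of the observed grid is $\pi/s$.

**Corollary 5.1.** *Let $\delta=0$ and $\omega=\pi/s$, with $L$ fixed. Suppose that $s\log^3s\le N\le s^{O(1)}$ and $s\le K\le s^{O(1)}$. As $s\to\infty$,*
$$
m\sim\begin{cases}
N,&L=1,\\[2pt]
\dfrac{2}{\pi^2}\,s\,(\log s)^2,&L=2,\\[8pt]
\dfrac{4}{\pi^2}\,s\,\log s\;\log^{\circ(L-1)}s,&L\ge3.
\end{cases}
$$

*Proof.* For $L\ge2$ we have $n=r\asymp s$ and $Y(v)\sim(s/\pi)\log^{\circ(L-1)}v$ as $v\to\infty$. Evaluate (1) and apply Theorem 4.2.

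For $L=1$, an admissible $f$ has $|\Delta f(j)|\ge1/N$ at some pixel, while $|\Delta f(z)|\le2Ke^{\omega|\operatorname{Im}z|}$. Apply Jensen's formula on the circle of radius $eN$ about $j$. It shows that $\Delta f$ has at most $e\omega N+\log(2KN)=o(N)$ zeros in the row. The upper bound $m\le N$ is trivial. ∎

The leading constants do not depend on $R$. Neither extra width nor a larger fixed bound on the hidden weights can replace a grade. Also $m/s\to\infty$, so the penalized band grows even when measured in observed pixels.

### 5.2 Effect of the Other Parameters

**Output weights.** For fixed $L$, raising $K$ from $\exp(n^{o(1)})$ to $\exp(n^\kappa)$ multiplies $M$ asymptotically by $1-\kappa^2$ if $L=2$, and by $1-\kappa$ if $L\ge3$. The order of growth does not change.

**Relaxation.** Take $L=2$, $\omega=\pi/s$, $N=s^2$ and $K=\log^4N$, and choose $\delta$ so that $\delta^2MN=1$. Then $n\sim\frac12\log s$, and Theorem 4.3 applies with $\alpha=1$ and $M\sim\frac2{\pi^2}s(\log\log s)^2$.

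**Many grades.** Let $\log K=n^{o(1)}$. If $R=1$, then $g^{\circ k}(1)\sim\sqrt{3/k}$, and $o(\log n)$ iterations bring $n$ below $1$. Hence
$$M\sim\frac{4\sqrt3}{\pi\omega\sqrt L}\,\log n\qquad(L\ge\log n).$$
If $R>1$, then $g^{\circ k}(1)\asymp R^{-k}$, and $M=\omega^{-1}R^{-L}(\log n)^{1+o(1)}$ for $L\ge3$.

## 6 Conclusion

Formula (1) gives the sharp price of an edge for multi-grade sinusoidal networks and determines the continuum limit of the MG-SpaIR regularizer. The lower bounds hold for every training procedure whose output respects the weight bounds. The upper bounds are existence results and do not assert that the proximal algorithm finds the optimal networks. The results are asymptotic, so they give no numerical prediction at the factor $s=2$ used in [1]. The smallest sufficient width and the corresponding formula for Gabor backbones remain open.

## Appendix A: Growth Estimates

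Throughout, $C$ depends only on $R$ and $\kappa$, and $C_\varepsilon$ may also depend on a small fixed $\varepsilon>0$. Estimates involving $n$ are asserted for large $n$. Put
$$
D=Y(n)\log n,\qquad \Phi_1(y)=y,\qquad\Phi_{l+1}=R\sinh\Phi_l,\qquad\Phi=\Phi_L.
$$
Then $\Phi(\omega Y(v))=v$. On $[0,\infty)$, the function $\Phi$ is convex and $\Phi_l\le\Phi$ for $l\le L$.

**Lemma A.1.**

*(a) For $1\le v\le v'$, we have $1\le Y(v')/Y(v)\le C\log(ev')/\log(ev)$. Consequently, (A1) and (A2) give $M\asymp D$ and $r\log n\le D\le Cr\log^2n$.*

*(b) If $d=1$ and $f\in\mathcal N$, then $|f(z)-c|\le Ke^v$ for $|\operatorname{Im}z|\le Y(v)$.*

*(c) If $y>0$ and $V=\Phi(y)$, then*
$$
\Phi'(y)\le(R+V)^L,\qquad\frac{\Phi''(y)}{\Phi'(y)^2}\le\frac LV,\qquad y\Phi'(y)\le V(1+LV^2).
$$

*Proof.* (a) The function $g^{\circ(L-2)}$ is concave and vanishes at $0$, so $Y/g$ is nonincreasing. Also $g(v)\asymp\log(ev)$ for $v\ge1$. The consequences follow from $(1-\kappa)Y(n^\kappa)\log n\le\pi M/4\le D$.

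(b) Since $|\operatorname{Im}\sin z|\le\sinh|\operatorname{Im}z|$, each preactivation in layer $l$ has imaginary part of modulus at most $\Phi_l(\omega|\operatorname{Im}z|)\le v$. Now use $|\sin z|\le e^{|\operatorname{Im}z|}$.

(c) The identity
$$\Phi_{l+1}'=R\cosh\Phi_l\cdot\Phi_l'=\sqrt{R^2+\Phi_{l+1}^2}\;\Phi_l'\tag{2}$$
gives the first bound. It also gives
$$\Phi''/\Phi'=\sum_{l<L}\Phi_l'\tanh\Phi_l\le L\Phi_{L-1}'\le L\Phi'/V.$$
By Lazarević's inequality $\cosh t\le(\sinh t/t)^3$,
$$
\frac{y\Phi'(y)}V=\prod_{l<L}\Phi_l\coth\Phi_l\le\prod_{l<L}\Big(\frac{\sinh\Phi_l}{\Phi_l}\Big)^2=\frac{V^2}{(R^{L-1}y)^2}.
$$
Finally, $t^{-2}\le1+\sinh^{-2}t$ gives $\Phi_l^{-2}\le1+R^2\Phi_{l+1}^{-2}$. Iterating yields $(R^{L-1}y)^{-2}\le L+V^{-2}$. ∎

## Appendix B: Analysis of the Edge Price

We first propagate a lower bound outward from a steep pixel. We then bound the output weight needed for a pure sinusoid and design an edge whose spectrum decays quickly enough to offset that weight.

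### B.1 Propagation from a Steep Pixel

**Lemma B.1.** *Let $n\ge100$ and $H\ge n/2$. Let $G$ be holomorphic on $|\operatorname{Im}z|<H$, with $|G|\le1$ and $|G(x_0)|\ge e^{-A}$ at a real point $x_0$. For $T>0$, put $B=Ae^{\pi T/(2H)}$. In any interval $I\subset[x_0-T,x_0+T]$ of length at most $H$, all but at most $16BH/n$ integers satisfy $|G(j)|\ge n^{-3B}$.*

*Proof.* Let $\operatorname{dist}$ be the hyperbolic distance of curvature $-1$ in the strip. On the real line, $\operatorname{dist}(x,x')=\pi|x-x'|/(2H)$. Factoring out the Blaschke product of the zeros $z_k$ gives
$$
-\log|G(z)|=\varphi(z)+\sum_k\log\frac1{t_k(z)},\qquad t_k(z)=\tanh\frac{\operatorname{dist}(z,z_k)}2,
$$
where $\varphi\ge0$ is harmonic. Both $\varphi$ and $1-t_k^2$ change by a factor of at most $e^{\operatorname{dist}(x,x_0)}$ between $x_0$ and $x$. For $\varphi$ this is Harnack's inequality, and for $1-t_k^2=\cosh^{-2}(\operatorname{dist}(\cdot,z_k)/2)$ it follows from the triangle inequality. Since $\frac12(1-t^2)\le\log(1/t)$,
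$$
\varphi(x)+\frac12\sum_k\big(1-t_k(x)^2\big)\le B\qquad(x\in I).\tag{3}
$$

Discard the integers of $I$ at hyperbolic distance less than $1/n$ from a zero. Each zero responsible for this has $1-t_k^2\ge\frac12$ on $I$, so there are at most $4B$ such zeros. Each removes at most $1+4H/(\pi n)\le4H/n$ integers.

At a remaining integer $j$, every $t_k$ is at least $1/(3n)$. The inequality $\log(1/t)\le(1-t^2)(1+\log(1/t))$ and (3) give
$$-\log|G(j)|\le2B(1+\log 3n)\le3B\log n.\qquad∎$$

**Proof of Theorem 4.1.** Fix $0<\varepsilon<(1-\kappa)/10$ and put $F=r\,\Delta f$. Let $v_i=n^{(i+1)\varepsilon}\log K$, and let $J$ be the largest index with $v_J\le n^{1-\varepsilon}$. For $0\le i<J$, set
$$
H_i=(1-\varepsilon)Y(v_i)\ge\frac n2,\qquad T_i=\frac{2H_i}\pi\log\frac{n^\varepsilon}{9\log n}.
$$
Lemma A.1(b) and Cauchy's estimate give $|F|\le Ke^{v_i}/\varepsilon\le e^{2v_i}$ on $|\operatorname{Im}z|\le H_i$.

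Start from $x_0=j_0$, where $|F(x_0)|\ge1/n\ge e^{-v_0}$. Given an integer $x_i$ with $|F(x_i)|\ge e^{-v_i}$, apply Lemma B.1 to $e^{-2v_i}F$ with $A=3v_i$, $H=H_i$ and $T=T_i$. Then $B=v_{i+1}/(3\log n)$. Hence, in each subinterval of $[x_i,x_i+T_i]$ of length at most $H_i$, all but at most $2n^{-\varepsilon}H_i$ integers satisfy
$$|F(j)|\ge e^{-v_{i+1}}>e^{-n}\ge\delta r.$$
Choose such an integer $x_{i+1}$ in $[x_i+T_i-H_i,\,x_i+T_i]$.

The interval $[x_0,x_J]$ therefore contains $o(D)$ inactive integers. Since $Y$ increases and $v_{J-1}>n^{1-3\varepsilon}$, its length is at least
$$
\sum_{i<J}(T_i-H_i)\ge\frac2\pi(1-2\varepsilon)\int_{v_0}^{v_{J-1}}Y(v)\frac{dv}v\ge\frac M2-C\varepsilon D.
$$
The same argument applies to the left of $j_0$. Let $\varepsilon\to0$ and use $M\asymp D$. ∎

### B.2 The Cost of a Pure Sinusoid

Fix $0<\varepsilon<1/10$. Let $\psi_1=\sin$, $\psi_{l+1}=\sin(R\psi_l)$ and $\psi=\psi_L$. Let $\mathcal C\subset\mathbb R^{X_N}$ be the convex hull of the arrays $\psi(w\cdot x+b)$ with $\|w\|_\infty\le\omega$ and $b\in[0,2\pi]$. This set is compact and symmetric. Each element of $K\mathcal C$ is the restriction of a network in $\mathcal N$, obtained by running finitely many copies of $\psi$ in parallel. Define
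$$\chi(t)=e^{4\varepsilon}\,t\,Y\big((rt)^{1+\varepsilon}\big).$$

**Lemma B.2.** *For every $\theta\in\mathbb R^d$ and $\phi\in\mathbb R$,*
$$\cos(\theta\cdot x+\phi)\in\exp\big(C_\varepsilon L^{10}+\chi(\|\theta\|_\infty)\big)\,\mathcal C.$$

*Proof.* **Step 1: Extracting a harmonic.** Let $\hat\psi_k$ be the Fourier coefficients of $\psi$, and put $\xi=\|\theta\|_\infty/\omega$. For a positive integer $k\ge\xi$,
$$
\frac1{2\pi}\int_0^{2\pi}\psi\Big(\frac{\theta\cdot x}k+b\Big)e^{-ikb}\,db=\hat\psi_k\,e^{i\theta\cdot x}.
$$
Multiplying by a unimodular constant and taking real parts shows that $|\hat\psi_k|\cos(\theta\cdot x+\phi)\in\mathcal C$. It suffices to find one $k\ge\xi$ with $|\hat\psi_k|$ large enough.

**Step 2: Locating a large harmonic.** Shifting the contour of integration gives
$$|\hat\psi_k|\le e^{\Phi(y)-ky}\qquad(y\ge0).\tag{4}$$
Since $\psi$ is odd and $\psi(iy)=i\sinh\Phi(y)$,
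$$\sum_{k\ge1}|\hat\psi_k|e^{ky}\ge\tfrac13e^{\Phi(y)}\qquad\text{when }\Phi(y)\ge1.\tag{5}$$

Let $V_0=C_\varepsilon L^3$ with $C_\varepsilon$ large, and let $\xi_0=\Phi'(\Phi^{-1}(V_0))\ge1$. Suppose first that $\xi\ge\xi_0$. Define $y_0<\dots<y_3$ by $\Phi'(y_i)=\xi e^{i\varepsilon}$, and put $V=\Phi(y_0)\ge V_0$. Integrating the second bound of Lemma A.1(c) gives
$$y_{i+1}-y_i\ge\frac{\varepsilon V}{2L\xi}.$$
Put $E=\exp(-\varepsilon^2V/(2L))$. By convexity of $\Phi$ and (4) at $y_1$ and $y_3$,
$$
|\hat\psi_k|e^{ky_2-\Phi(y_2)}\le
\begin{cases}
e^{-(\xi e^\varepsilon-k)(y_2-y_1)},&k<\xi,\\
e^{-(k-\xi e^{3\varepsilon})(y_3-y_2)},&k>\xi e^{4\varepsilon}.
\end{cases}
$$
These terms sum to at most $\xi E+E\big(1+(y_3-y_2)^{-1}\big)\le3\xi E$. Because $\xi\le(R+V)^L$ and $V\ge C_\varepsilon L^3$, we have $3\xi E\le\frac16$ and $e^V\ge12\xi$.

At $y=y_2$, the remaining terms of (5) thus sum to at least $2\xi$, and there are at most $2\xi$ of them. One of them is at least $1$. Hence some $k\in[\xi,\xi e^{4\varepsilon}]$ satisfies
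$$|\hat\psi_k|\ge\exp(-e^{4\varepsilon}\xi y_2).\tag{6}$$

**Step 3: Bounding the exponent.** Put $V_2=\Phi(y_2)$ and $t=\omega\xi$. Convexity and Lemma A.1(a) give
$$V_2\le y_2\Phi'(y_2)\le2tY(V_2)\le Crt\log(eV_2).$$
As $V_2\ge V_0$ is large, $V_2\le(rt)^{1+\varepsilon}$. Therefore $e^{4\varepsilon}\xi y_2=e^{4\varepsilon}tY(V_2)\le\chi(t)$.

If $\xi<\xi_0$, use the harmonic found for $\xi_0$. In that case (2) gives $V_2\le2V_0$. Lemma A.1(c) then gives $\xi_0y_2\le2V_0(1+4LV_0^2)\le C_\varepsilon L^{10}$. In both cases (6) proves the claim. ∎

### B.3 An Optimal Edge Profile

Let $\Theta=\pi n/r\le\pi$, and let $q$ be the uniform distribution on $\{1,\dots,\lceil r\rceil\}$. For sequences, write $\hat p(\theta)=\sum_jp_je^{-ij\theta}$.

**Lemma B.3.** *There is a probability distribution $p$ on $\mathbb Z$, supported in $[-\rho,\rho]$ with $\rho\le M/2+C\varepsilon D$, such that $|\hat p|\le|\hat q|$ and*
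$$
|\hat p(\theta)|\le
\begin{cases}
C_\varepsilon K^{1/4}e^{-\chi(|\theta|)},&|\theta|\le\Theta,\\
C_\varepsilon e^{-3n}|\hat q(\theta)|,&\Theta<|\theta|\le\pi.
\end{cases}
$$

*Proof.* **Step 1: One window.** For $a,\tau>0$, we use the classical identity [14]
$$
\cosh\big(\tau\sqrt{a^2-\theta^2}\big)=\cos\tau\theta+\frac{a\tau}2\int_{-\tau}^{\tau}\frac{I_1(a\sqrt{\tau^2-x^2})}{\sqrt{\tau^2-x^2}}\,e^{-i\theta x}dx,
$$
where $I_1\ge0$ is the modified Bessel function. After division by $\cosh\tau a$, this is the Fourier transform of a probability measure $\mu_{a,\tau}$ on $[-\tau,\tau]$. With $\eta(x)=x-\sqrt{(x^2-1)_+}$,
$$|\hat\mu_{a,\tau}(\theta)|\le2e^{-\tau t\,\eta(a/t)}\qquad(|\theta|\ge t>0).\tag{7}$$
The function $\eta$ is unimodal and at most $\min(x,1/x)$. The substitution $x=1/\sin\phi$ on $[1,\infty)$ gives
$$\int_0^\infty\eta(x)\frac{dx}x=1+\int_0^{\pi/2}\frac{\cos\phi}{1+\cos\phi}\,d\phi=\frac\pi2.\tag{8}$$

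**Step 2: A cascade of windows.** Let $\theta_0=\log K/(8Y(n^2))\le\Theta$. For $t\le\theta_0$ we have $\chi(t)\le\frac14\log K$. Define
$$
a_i=\varepsilon\theta_0e^{i\varepsilon},\qquad
\tau_i=\frac{\varepsilon e^{4\varepsilon}}{\pi/2-5\varepsilon}\,Y(n^{2\varepsilon}ra_i).
$$
Let $\mu$ be the convolution of the measures $\mu_{a_i,\tau_i}$ over all $i\ge0$ with $a_i\le\Theta/\varepsilon$.

For $t\in[\theta_0,\Theta]$, consider the indices with $\varepsilon\le a_i/t\le1/\varepsilon$. There are at most $C_\varepsilon$ of them, and
$$\varepsilon\sum_i\eta(a_i/t)\ge\pi/2-5\varepsilon.$$
Indeed, the full Riemann sum for (8) has error at most $\varepsilon$, and each omitted tail is at most $2\varepsilon$. For these indices $n^{2\varepsilon}ra_i\ge(rt)^{1+\varepsilon}$, because $rt\le\pi n$. Apply (7) to them and bound the other factors by $1$. This yields
$$|\hat\mu(\theta)|\le C_\varepsilon e^{-\chi(t)}\qquad(|\theta|\ge t,\ \theta_0\le t\le\Theta).\tag{9}$$

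By Lemma A.1(a), $n^{2\varepsilon}ra_0\ge\log K$. The support radius of $\mu$ is therefore at most
$$
\sum_i\tau_i\le\Big(\frac2\pi+C\varepsilon\Big)\int_{\log K}^{n^{1+3\varepsilon}}Y(v)\frac{dv}v\le\frac M2+C\varepsilon D.
$$

**Step 3: Passing to the grid.** Put $p_j^0=\int(1-|j-x|)_+\,d\mu(x)$. By Poisson summation, $\hat p^0(\theta)$ is a convex combination of the values $\hat\mu(\theta+2\pi k)$, with weights $\operatorname{sinc}^2(\theta/2+\pi k)$. For $|\theta|\le\pi$ we have $|\theta+2\pi k|\ge|\theta|$, so $\hat p^0$ also satisfies (9) on $[-\pi,\pi]$. Take $p=p^0*q$. The claims follow because $r=o(D)$ and $\chi(\Theta)\ge\pi n$. ∎

Let $P=p^{\otimes d}$. Let $\tilde P$ be the filter obtained by setting $\hat P(\theta)$ to zero on $\{\theta\in[-\pi,\pi]^d:\|\theta\|_\infty>\Theta\}$.

**Lemma B.4.** *Assume (A1)–(A3), and let $z:\mathbb Z^d\to\mathbb R$ have finite support.*

*(a) If $\|\hat z\|_{L^1}=O(\log^2N)$, then $\tilde P*z$ agrees on $X_N$ with a network in $\mathcal N$.*

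*(b) We have $\|(P-\tilde P)*z\|_2\le e^{-n}\delta r\,\|q^{\otimes d}*z\|_2$, where $\delta r\le e^{-n}$.*

*Proof.* (a) For $\|\theta\|_\infty\le\Theta$, Lemma B.3 applied to the largest coordinate gives $|\hat P(\theta)|\le C_\varepsilon K^{1/4}e^{-\chi(\|\theta\|_\infty)}$. By Fourier inversion and Lemma B.2, the restriction of $\tilde P*z$ lies in
$$C_\varepsilon e^{C_\varepsilon L^{10}}K^{1/4}\|\hat z\|_{L^1}\,\mathcal C.$$
By (A3), this set is contained in $K\mathcal C$.

(b) If $n=r$, then $\Theta=\pi$ and $P=\tilde P$. Otherwise $\delta r=e^{-n}$, and the claim follows from Lemma B.3 and Parseval's identity. ∎

### B.4 Proof of Theorem 4.2

**Step 1: Lower bound.** Let $f$ be admissible with $\mathcal R_\delta(f)\le M$. By Cauchy–Schwarz, the inactive differences between $j_0$ and $j_1$ have total modulus at most $\delta\sqrt{MN/2}\le\frac14$. There are at most $M$ active differences, so one of those between $j_0$ and $j_1$ has modulus at least $3/(4M)\ge1/(nr)$. Its window from Theorem 4.1 lies in the row. Hence $\mathcal R_\delta(f)\ge(1-o(1))M$.

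**Step 2: Upper bound.** Take $z=2\cdot\mathbf 1_{[N/2,\,2N]}$, so that $\|\hat z\|_{L^1}=O(\log N)$. Let $f\in\mathcal N$ agree with $\tilde P*z$ on $X_N$. In the row, $\Delta(P*z)$ is a translate of $2p$. For small $\varepsilon$, its support lies well inside $[N/4,3N/4]$.

Since $\|q*\Delta z\|_2\le4r^{-1/2}$, Lemma B.4(b) shows that $\Delta f$ differs from this translate by at most $4e^{-n}\delta\sqrt r$ in $\ell_2$. Across the support, $f$ therefore rises by at least
$$2-4e^{-2n}\sqrt{(2\rho+1)/r}\ge1.$$
Moreover,
$$\mathcal R_\delta(f)\le2\rho+1+16e^{-2n}r\le M+C\varepsilon D.$$
Let $\varepsilon\to0$. ∎

When $\delta=0$, this edge is monotone and exactly constant at every pixel outside the transition.

## Appendix C: Analysis of the Continuum Limit

### C.1 The Lower Bound

**Step 1: One row.** Let $d=1$. Suppose that $w_f=f(\lfloor N\cdot\rfloor)\to w$ in $L^2(0,1)$ and that $\mathcal R_\delta(f)/M$ has a finite limit. We show that this limit is at least $F_\alpha(w)$.

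Choose a maximal family of steep pixels at mutual distances greater than $2M$. Their windows from Theorem 4.1 are disjoint, and all but at most two lie in the row. The family therefore has bounded size. Along a subsequence, its positions divided by $N$ converge. Let $Z$ be the set of limits in $(0,1)$. The active differences contribute at least $(1-o(1))\#Z$ to $\mathcal R_\delta(f)/M$.

Let $\tilde w$ be continuous and piecewise linear, with slope $N\Delta f(j)$ on $(j/N,(j+1)/N)$ for each inactive difference of the row, and slope zero elsewhere. If $\delta>0$, the inactive differences contribute
$$\frac1{\delta^2MN}\int_0^1|\tilde w'|^2.$$
If $\delta=0$, then $\tilde w'=0$. Thus $\tilde w'$ is bounded in $L^2$, and it tends to zero when $\alpha=\infty$.

A compact interval $I\subset(0,1)\setminus Z$ eventually contains no rescaled steep pixel. The oscillation of $w_f-\tilde w$ on $I$ is then $O(M/(nr)+\delta)=o(1)$. It follows that $\tilde w'\rightharpoonup w'$ on $(0,1)\setminus Z$. Hence $w$ is piecewise $H^1$ with $J_w\subset Z$. Weak lower semicontinuity proves the claim.

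**Step 2: Slicing.** Let $u_f\to u$ in $L^2(\Omega)$. Pass to a subsequence that attains the lower limit and along which almost every row and column converges in $L^2(0,1)$. Each row or column of $f$ belongs to the one-dimensional class $\mathcal N$. Step 1 and Fatou's lemma prove item 1 of Theorem 4.3.

### C.2 A Dense Class of Images

Call $u$ *simple* if it lies in the span of $1,x_1,x_2,x_1x_2$ on each cell of a finite rectangular grid. When $\alpha=\infty$, require it to be constant on each cell.

**Lemma C.1.** *If $\mathcal F_\alpha(u)<\infty$, there are simple $u_h\to u$ in $L^2(\Omega)$ with $\limsup_{h\to0}\mathcal F_\alpha(u_h)\le\mathcal F_\alpha(u)$.*

*Proof.* Extend $u$ by even reflection. Sample it on a grid of mesh $h$ with a uniformly random shift, keeping the squares that meet $\Omega$. Almost surely, the slices on the grid lines are piecewise $H^1$, are continuous at the nodes, and agree there with $u$.

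Call a grid edge $e$ *bad* if its slice has a jump on $e$, and *good* otherwise. Let $\partial u$ denote the derivative along $e$ away from jumps. On a good edge, the difference of the endpoint values satisfies
$$|\Delta_eu|^2\le h\int_e|\partial u|^2.\tag{10}$$

Divide each square into four quarters. On the quarter containing a node $A$, let $u_h$ be the bilinear function with the following corner values:

- at $A$, the value $u(A)$;
- at the midpoint of a good edge, the mean of its endpoint values;
- at the midpoint of a bad edge, the value $u(A)$;
- at the center, the mean over the nodes of the square connected to $A$ by good edges of the square.

This function is simple. It jumps only on the segments of length $h$ that perpendicularly bisect bad edges.

On a square with four good edges, $u_h$ is the usual bilinear interpolant, with Dirichlet integral at most $\frac12\sum_e|\Delta_eu|^2$. By (10) and Fubini's theorem, these squares and the jumps together contribute at most $\mathcal F_\alpha(u)+o(1)$ in expectation.

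On any other square, the Dirichlet integral is at most $C\sum_{e\text{ good}}|\Delta_eu|^2$. The expected number of such squares is $O(1/h)$. For any $T>0$, split the integral in (10) according to whether $|\partial u|>T$. Their expected total Dirichlet integral is then at most
$$O(T^2h)+C\sum_{i=1}^2\int_{\Omega\cap\{|\partial_iu|>T\}}|\partial_iu|^2.$$
This tends to zero as $h\to0$ and then $T\to\infty$. When $\alpha=\infty$, all good differences vanish, so there is no Dirichlet term.

Finally, $u_h(x)$ is a convex combination of the four surrounding node values. Continuity of translations gives $\mathbb E\|u_h-u\|_2^2\to0$. Choose $\sigma_h\to0$ slowly, and choose a shift for which $\mathcal F_\alpha(u_h)+\|u_h-u\|_2^2/\sigma_h$ is at most its mean. ∎

### C.3 The Upper Bound

The Γ-upper limit is lower semicontinuous, and simple functions are dense in $L^2(\Omega)$. By Lemma C.1, it suffices to treat simple $u$. Implied constants below may depend on $u$.

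**Step 1: The network.** Extend the outer cells and their polynomials to cover $(-1,2)^2$, and set $u=0$ outside. Using half-open cells, put $z(j)=u(j/N)$. This array is a sum of $O(1)$ tensor products of sequences with total variation $O(1)$ and support length $O(N)$. The transform of each factor is $O(\min\{N,1/|\theta|\})$, so $\|\hat z\|_{L^1}=O(\log^2N)$.

By Lemma B.4(a), some $f\in\mathcal N$ agrees with $\tilde P*z$ on $X_N$. Since $\rho=o(N)$ and $\|(P-\tilde P)*z\|_2=o(N)$, we have $u_f\to u$ in $L^2(\Omega)$.

**Step 2: Energy before truncation.** Write the horizontal difference as $\Delta_1z=\sigma+\zeta/N$. Here $\sigma$ consists of the differences across vertical cell sides on which $u$ is discontinuous. Both $\sigma$ and $\zeta$ are bounded, and $\zeta(j)=\partial_1u(j/N)$ away from cell sides. If $\alpha=\infty$, then $\zeta=0$.

Let $\Lambda$ be the total length in $\Omega$ of these discontinuous sides. The array $P*\sigma$ is nonzero on at most $(2\rho+1)(\Lambda N+O(\rho))$ pixels of $X_N$. Also
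$$\sum_{X_N}|P*\zeta/N|^2\to\int_\Omega|\partial_1u|^2.$$
The horizontal part of $\mathcal R_\delta(P*z)/(MN)$ is therefore at most
$$(1+C\varepsilon)\Lambda+\alpha\int_\Omega|\partial_1u|^2+o(1).$$

**Step 3: The truncation error.** If $\delta=0$, there is no truncation. Otherwise, $\sigma$ is supported on $O(1)$ columns, so $\|q^{\otimes2}*\Delta_1z\|_2^2=O(N/r)$. Lemma B.4(b) gives
$$\delta^{-2}\|(P-\tilde P)*\Delta_1z\|_2^2=O(e^{-2n}rN)=o(MN).$$
By Minkowski's inequality, $\mathcal R_\delta^{1/2}$ is subadditive, so this error does not affect the bound of Step 2.

The vertical differences are treated in the same way. Thus $\limsup\mathcal E(u_f)\le(1+C\varepsilon)\mathcal F_\alpha(u)$. A diagonal choice with $\varepsilon\to0$ proves item 2 and completes the proof of Theorem 4.3. ∎
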